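# Cone Relaxation: User-Level Differential Privacy for Unrestricted Relational Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive mechanism of Chen and Zhou releases a sum over tuples annotated with Boolean expressions in the participants. Its efficient version relaxes these expressions to convex functions. The relaxation cannot handle negation, and it multiplies the error by a parameter $S$, the $\phi$-sensitivity, which can be as large as the length of an expression. We ask whether polynomial time really forces these two costs, and show that it forces neither.

We give a relaxation that has every property their mechanism requires, with $S\le 1$ and a linear program of linear size. From it we obtain a polynomial-time $\epsilon$-differentially private mechanism for arbitrary Boolean expressions. Its error is $O(\widetilde{CS}\log\log\widetilde{CS}/\epsilon)$, where the *certificate sensitivity* $\widetilde{CS}$ never exceeds the universal empirical sensitivity. The mechanism covers relational algebra with difference, nested HAVING conditions, and non-monotone local graph statistics under node privacy. We also show that, under the randomized exponential time hypothesis, no efficient mechanism comes close to the global empirical sensitivity, even for one fixed monotonic query.

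## 1. Introduction

In a relational database, one person may affect many tuples of a query result, and one tuple may depend on many people. Worst-case sensitivity is then unbounded, so a useful private mechanism must adapt its noise to the database at hand.

Chen and Zhou [6] annotate each output tuple with a Boolean expression that says which participants must be present for the tuple to exist. They give two mechanisms. The first takes exponential time, and its error is governed by the global empirical sensitivity $\widetilde{GS}_q$. The second takes polynomial time, and its error is governed by $S\cdot\widetilde{US}_q$. Here $\widetilde{US}_q$ is the largest total weight of tuples affected by one participant, and $S$ bounds the partial derivatives of the relaxed expressions.

Later work has sharpened the logarithmic factors for select–project–join queries [8, 11, 18]. Their annotations are short disjunctive normal forms (DNFs), for which $S=1$. This paper concerns the remaining expressions.

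### 1.1 Motivation

Suppose we count the companies in which every required skill is held by some employee. The annotation of a company is a conjunction with one clause per skill. If everybody has one employer, then $\widetilde{US}_q=1$. Yet $S$ is the largest number of required skills held by one employee, and the noise is scaled by this number. Expanding into DNF restores $S=1$, but may take exponential space.

Suppose next that we count the friendships with no common friend. The annotation contains a negation, and withdrawing a participant can increase the answer. Neither mechanism of [6] applies. General methods for non-monotone functions exist [7, 16], but their running time is exponential in the number of participants or in $1/\epsilon$.

Both are ordinary relational algebra queries. We therefore ask: *can an efficient mechanism have error close to $\widetilde{US}_q/\epsilon$, whatever the length and shape of the annotations?*

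### 1.2 Contributions

The answer is yes. Our results are the following.

1) We construct a relaxation of positive expressions that satisfies the five conditions of [6] and has $\phi$-sensitivity at most one (Theorem 1).

2) For arbitrary expressions and each $\Delta>0$, we give a linear program of linear size whose value has global sensitivity at most $\Delta$. The value equals the true answer whenever $\widetilde{CS}_q\le\Delta$ (Theorem 2).

3) We derive a purely private mechanism that needs no prior bound on $\widetilde{CS}_q$ (Theorem 3). Its overhead of $\log\log\widetilde{CS}_q/\epsilon$ is already necessary for sums without joins.

4) We apply it to full relational algebra, aggregate conditions, and local graph statistics (Theorem 4).

5) We prove that the gap between the two mechanisms of [6] cannot be closed in polynomial time, assuming the randomized exponential time hypothesis (Theorem 5). Under the same assumption, once negation is allowed, privacy must depend on how the expressions are written.

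Figure 1 compares these results with earlier ones. The work is theoretical, and we report no experiments.

| Queries | This paper | Earlier work |
|---|---|---|
| Sums over positive expressions | $\widetilde O(\widetilde{CS}_q/\epsilon)$ error | $\widetilde O(S\cdot\widetilde{US}_q/\epsilon)$ error, or exponential expansion [6] |
| Relational algebra with difference and HAVING | $\widetilde O(\widetilde{CS}_q/\epsilon)$ error | Instance-dependent error with $\lvert P\rvert^{\Omega(1/\epsilon)}$ evaluations [16] |
| Sum of clustering coefficients, node privacy | $\widetilde O(d_{\max}/\epsilon)$ error, $\delta=0$ | $O(D\log(1/\delta)/\epsilon^2)$ error for a given degree bound $D$ [3] |
| Error close to $\widetilde{GS}_q$ | Hard for a fixed query | Black-box lower bounds [4, 16] |

*Figure 1. Our upper bounds take polynomial time, and in them $\widetilde O$ hides only a double logarithm. $P$ is the set of participants and $d_{\max}$ is the maximum degree.*

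## 2. Preliminaries

### 2.1 Privacy and Utility

A mechanism $\mathcal A$ is *$\epsilon$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]$ for all neighbors $D,D'$ and all events $E$. It is *$(\alpha,\beta)$-accurate* if its error exceeds $\alpha$ with probability at most $\beta$. The *global sensitivity* of a function is its largest change between neighbors.

We use composition and two standard tools [10].

- Adding $\mathrm{Lap}(\Delta/\epsilon)$ to a function of global sensitivity at most $\Delta$ is $\epsilon$-differentially private.
- (Sparse vector.) Let $s_0,s_1,\dots$ have global sensitivity at most 1, and fix $\theta$. Draw $Y\sim\mathrm{Lap}(2/\epsilon)$ and $Y_j\sim\mathrm{Lap}(4/\epsilon)$ independently. Releasing the first $j$ with $s_j+Y_j\le\theta+Y$ is $\epsilon$-differentially private.

### 2.2 Expressions

A *literal* is $p$ or $\neg p$ for a participant $p\in P$, and $\bar\ell$ is the complement of a literal $\ell$. An *expression* is a binary tree of $\wedge$ and $\vee$ nodes whose leaves are literals, True or False. Its *length* is its number of leaves. Negation is pushed to the leaves by De Morgan's laws, which preserves length. An expression is *positive* if it has no leaf $\neg p$.

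We write $k_{|\ell\to\mathrm{False}}$ for the result of replacing $\ell$ by False and $\bar\ell$ by True in $k$. Thus $k_{|p\to\mathrm{True}}=k_{|\neg p\to\mathrm{False}}$.

**Definition 1 (Equivalence).** We write $k\sim k'$ if $k$ can be transformed into $k'$ by applying the laws of bounded lattices to subexpressions. These are associativity, commutativity, idempotence, absorption, and the identity and annihilator laws for True and False.

Substitution and negation preserve $\sim$. Distributivity and the law $p\wedge\neg p=\mathrm{False}$ are not included. This equivalence differs from that of [6], which has distributivity but lacks idempotence of $\wedge$. The choice does not affect the privacy guarantee for the underlying database (Section 5).

### 2.3 Relaxations

A *relaxation* assigns a function $\phi_k:[0,1]^P\to[0,1]$ to each positive expression $k$. The recursive mechanism needs five properties [6].

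- *Correctness:* $\phi_k$ agrees with $k$ on $\{0,1\}^P$.
- *Naturalness:* if $f(p)\in\{0,1\}$, substituting that constant for $p$ in $k$ leaves $\phi_k(f)$ unchanged.
- *Monotonicity* of $\phi_k$.
- *Convexity* of $\phi_k$.
- *Truncated linearity:* the function $\phi_k^*(y)=1-\phi_k(1-\min(1,y))$ satisfies $\phi_k^*(cy)=\min(1,c\phi_k^*(y))$ for $c\ge1$.

The *$\phi$-sensitivity* $S_{k,p}$ is the Lipschitz constant of $\phi_k$ in coordinate $p$.

## 3. Problem Formulation

### 3.1 Sensitive Relations

A *sensitive $K$-relation* $(P,R)$ annotates each tuple $t$ with an expression $R(t)$ over $P$. Finitely many tuples are stored, and the rest have annotation False. Let $L$ be the total length of the stored annotations.

A query gives each tuple a public rational weight $q(t)\ge0$. Its true answer $q(R)$ is the total weight of the tuples whose annotations hold when all of $P$ is present. Signed weights can be treated as a difference of two queries.

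**Definition 2 (Neighboring).** For $p\notin P$, the relations $(P,R)$ and $(P\cup\{p\},R')$ are neighbors if $R(t)\sim R'(t)_{|p\to\mathrm{False}}$ for every $t$.

### 3.2 Empirical Sensitivities

As in [6], $\widetilde{LS}_q$ is the largest change in the answer when one participant withdraws. The quantity $\widetilde{GS}_q$ is the maximum of $\widetilde{LS}_q$ over the relation and all relations obtained from it by withdrawals. The universal empirical sensitivity is

$$\widetilde{US}_q=\max_{p}\sum_{t:\,R(t)\not\sim R(t)_{|p\to\mathrm{False}}}q(t).$$

It is at most the largest weight of tuples that mention one participant. We write $\widetilde{US}^*_q$ for the same quantity with logical equivalence in place of $\sim$. This is the smallest version of it, and in particular it is at most the version used in [6].

Our error bound charges a tuple only to the participants needed to establish its current truth value.

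**Definition 3 (Certificate Sensitivity).** A set $T\subseteq P$ is a *certificate* of $k$ if $k_{|T\to\mathrm{True}}$ is equivalent under $\sim$ to True or to False. The certificate sensitivity is

$$\widetilde{CS}_q=\min\ \max_{p\in P}\sum_t q(t)\Pr[p\in T_t].$$

The minimum is over all choices of a random certificate $T_t$ for each $R(t)$.

All proofs appear in the appendix.

**Lemma 1.** *We have $\widetilde{LS}_q\le\widetilde{CS}_q\le\widetilde{US}_q$ and $\widetilde{GS}_q\le\widetilde{US}^*_q\le\widetilde{US}_q$. If all annotations are positive, then $\widetilde{CS}_q\le\widetilde{US}^*_q$.*

The improvement over $\widetilde{US}_q$ can be large. Consider counting the edges that lie in no triangle, on the complete graph with $n\ge3$ nodes. Each edge is certified by its endpoints and a random third node. Hence $\widetilde{CS}_q\le 3(n-1)/2$, while $\widetilde{US}_q=\binom n2$.

## 4. The Mechanism

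### 4.1 The Cone of an Expression

Consider pairs $(\lambda,x)$, where $\lambda\ge0$ and $x$ has one nonnegative coordinate per literal. We read such a pair as "$\lambda$ units of the expression can be supported by $x_\ell$ units of each literal $\ell$". Define

$$\mathcal C_{\mathrm{True}}=\{\text{all pairs}\},\qquad \mathcal C_{\mathrm{False}}=\{\lambda=0\},\qquad \mathcal C_\ell=\{\lambda\le x_\ell\},$$

$$\mathcal C_{k\wedge k'}=\mathcal C_k\cap\mathcal C_{k'},\qquad \mathcal C_{k\vee k'}=\mathcal C_k+\mathcal C_{k'},$$

where $+$ is the Minkowski sum. This is a homogeneous variant of the construction of Fiorini, Huynh and Weltge [12], with separate coordinates for $p$ and $\neg p$.

The two sides of a conjunction share their supply. In [6] their costs are added, which is the source of the factor $S$.

**Lemma 2.** *$\mathcal C_k$ is a convex cone, closed under raising $x$ and under lowering $\lambda$ toward zero. Membership does not depend on $x_\ell$ if $\ell$ does not occur in $k$. If $k\sim k'$, then $\mathcal C_k=\mathcal C_{k'}$.*

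The next lemma is what makes these cones useful for privacy. Losing a literal costs at most its supply, however often the literal occurs.

**Lemma 3 (Substitution).** *Let $k'=k_{|\ell\to\mathrm{False}}$.*

*(i) If $(\lambda,x)\in\mathcal C_k$, then $(\max(0,\lambda-x_\ell),x)\in\mathcal C_{k'}$.*

*(ii) If $(\lambda,x)\in\mathcal C_{k'}$ and $x_{\bar\ell}\ge\lambda$, then $(\lambda,x)\in\mathcal C_k$.*

**Lemma 4.** *If $k$ has length $l$, then $\mathcal C_k$ is the projection of an efficiently constructible linear system with $O(l)$ variables and nonzero coefficients. Coordinates of literals that do not occur are omitted.*

For positive $k$, set

$$\phi_k(f)=\max\Big\{\lambda-\sum_p(1-f(p))\,x_p\ :\ (\lambda,x)\in\mathcal C_k,\ \lambda\le1\Big\}.$$

**Theorem 1.** *This relaxation has all five properties of Section 2.3. Moreover $S_{k,p}\le1$, and $S_{k,p}=0$ if $p$ does not occur in $k$.*

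Using this relaxation in the recursive mechanism removes the factor $S$, and its linear programs still have $O(L)$ variables.

### 4.2 Negation

With negation, a new participant can destroy arbitrarily many tuples. We therefore treat the two kinds of literal differently. The literal $p$ is free, but has total capacity $\Delta$. The literal $\neg p$ can be bought at price $\Delta$, and is then available to all tuples at once.

Let $F_\Delta(P,R)$ be the value of the program

$$
\begin{aligned}
\text{maximize}\quad&\sum_t q(t)\lambda_t-\Delta\sum_{p}w_p\\
\text{subject to}\quad&(\lambda_t,x^t)\in\mathcal C_{R(t)},\quad\lambda_t\le1&&\text{for all }t,\\
&\sum_t q(t)\,x^t_p\le\Delta,\quad w_p\ge0&&\text{for all }p,\\
&x^t_{\neg p}\le w_p&&\text{for all }t,p.
\end{aligned}
$$

It is feasible and bounded. By Lemma 4, it is a linear program of size $O(L)$.

**Theorem 2.** *For every $\Delta>0$, the global sensitivity of $F_\Delta$ is at most $\Delta$. If $\widetilde{CS}_q\le\Delta$, then $F_\Delta=q(R)$.*

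The program does not need to find the certificates or to compute $\widetilde{CS}_q$.

### 4.3 Choosing the Scale

For small $\Delta$, the value $F_\Delta$ can lie on either side of the true answer. We compare each scale with all larger scales, using the normalization of the generalized exponential mechanism [18]:

$$s_j=\sup_{i>j}\frac{|F_{2^i}-F_{2^j}|}{2^{i+1}},\qquad j=0,1,\dots$$

Given $\epsilon>0$ and $\beta\in(0,1)$, the mechanism has two steps.

1. Let $\theta=(12/\epsilon)\ln(4/\beta)$. Draw $Y\sim\mathrm{Lap}(4/\epsilon)$ and $Y_j\sim\mathrm{Lap}(8/\epsilon)$, and find the first $j$ with $s_j+Y_j\le\theta+Y$.
2. Release $F_{2^j}+\mathrm{Lap}(2^{j+1}/\epsilon)$.

**Theorem 3.** *The mechanism is $\epsilon$-differentially private. With $C=\max\{1,\widetilde{CS}_q\}$, it is*

$$\Big(\frac{100\,C}{\epsilon}\ln\frac{4(2+\log_2C)}{\beta},\ \beta\Big)\text{-accurate}.$$

*Let $W$ be the total weight of the stored tuples. The mechanism solves $O(\log(2+W))$ linear programs of size $O(L)$, and draws $O(\log(2+W))$ Laplace variables in expectation.*

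The double logarithm is necessary, by a known packing argument [9]. Let $\tau=\lfloor\ln(J/2)/\epsilon\rfloor\ge1$. For $1\le j\le J$, take $\tau$ participants who each own $2^j$ tuples of weight one, so that $\widetilde{CS}_q=2^j$. The open intervals $\tau2^j(1\pm\frac13)$ are disjoint. If each were hit with probability $2/3$ on its own relation, they would have total probability at least $\frac23Je^{-\epsilon\tau}>1$ on the empty relation.

## 5. Applications

Annotate each input row with the conjunction of its owners. Following [14], use $\vee$ for union and projection, $\wedge$ for join, and $R_1(t)\wedge\neg R_2(t)$ for difference.

When attribute values are integers from a public domain $[N]$, we also allow a *HAVING operator*. It outputs the keys of the nonempty groups that pass a comparison among constants and the aggregates COUNT, SUM, AVG, MIN and MAX.

For graphs with nodes in $[N]$, a *local statistic* is a sum $\sum_v h_v$. Each $h_v\in[0,1)$ depends only on the subgraph induced by the ball of a fixed radius $\rho$ around $v$. We require that $h_v$ have finitely many binary digits, given by public Boolean formulas in the node and edge indicators of that subgraph. The formulas must be constructible in time $\mathrm{poly}(N)$.

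**Theorem 4.**

*(a) For every fixed relational algebra query, including difference, the error bound of Theorem 3 is achievable in expected polynomial time. Privacy holds under withdrawal of a participant together with all rows they own.*

*(b) The same holds with nested HAVING operators, in time polynomial in $N$ and the database size.*

*(c) For every local statistic and every $B\ge1$, there is a polynomial-time function of node sensitivity at most $B$ that equals the statistic on all graphs whose balls have at most $B$ nodes. Without knowing $B$, one can release the statistic under $\epsilon$-node privacy with error $O(B\log\log(B+3)/\epsilon)$, with probability $0.9$.*

Part (c) includes the sum of local clustering coefficients, with $B=d_{\max}+1$. A coefficient is a function of two counts of $O(\log N)$ bits, so its digits have formulas of polynomial size. Rounding it into $[0,1)$ with $\lceil\log_2N\rceil$ digits changes the sum by at most one.

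## 6. Limits of Efficient Mechanisms

It is natural to hope for error close to $\widetilde{GS}_q$. For positive expressions we attain $\widetilde{US}_q^*$, and one might hope for this with negation too. We show that both are out of reach.

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. By [5], it implies the same statement for formulas promised to have at most one satisfying assignment.

Our two queries count the values $h$ that satisfy

$$Q_1(h)=\mathit{Out}(h)\wedge\forall y\,\Big[\mathit{Conj}(h,y)\to\exists e\,\big[\mathit{Term}(y,e)\wedge\forall p\,(\mathit{Pos}(e,p)\to U(p))\big]\Big]$$

and $Q_2(h)$, which adds the conjunct $\forall p\,(\mathit{Neg}(e,p)\to\neg U(p))$ inside $\exists e$. Both are expressible in relational algebra.

We consider databases in which the tables other than $U$ describe a conjunction of DNFs $k_h$ for each $h$. All rows describing $k_h$ belong to a separate participant $o_h$, and the row $U(p)$ belongs to $p$. Thus $h$ is output exactly when $o_h\wedge k_h$ holds. For $Q_1$ the expressions are positive, so its count is monotonic in the sense of [6].

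**Theorem 5.** *Assume rETH. For every $c\ge1$ there are constants $\epsilon,\gamma>0$ such that no $\epsilon$-differentially private mechanism with expected time $O(n^c)$ on $n$-row databases of this form is*

*(a) $(n^\gamma\max\{1,\widetilde{GS}_q\},\,0.1)$-accurate on all of them for $Q_1$, or*

*(b) $(n^\gamma\max\{1,\widetilde{US}^*_q\},\,0.1)$-accurate on all of them for $Q_2$.*

Chen and Zhou warn that rewriting an annotation can break the privacy of their mechanism. Part (b) shows that, with negation, every efficient mechanism with our accuracy has this feature.

To see this, suppose privacy held with logical equivalence in Definition 2. Replace the irrelevant variables of each annotation by False, and add a dummy participant. The new relation is a neighbor of the old one and has the same answer. Its certificate sensitivity is at most the old $\widetilde{US}^*_q$. Accuracy would transfer to the old relation with the failure probability multiplied by $e^\epsilon$, contradicting (b).

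## 7. Related Work

Our model and question come from Chen and Zhou [6]. Lipschitz extensions for node privacy were introduced concurrently by them, by Blocki et al. [3], and by Kasiviswanathan et al. [15]. Raskhodnikova and Smith [18] showed how to select among such extensions with doubly logarithmic loss.

Dong et al. [8] treat select–project–join aggregates and reach the optimal doubly logarithmic ratio. For select–join aggregates $\widetilde{CS}_q=\widetilde{LS}_q$, so we match this ratio without improving it. When all annotations are conjunctions of variables, our program is the packing program of [8, 15].

The shifted inverse mechanism [11] handles general monotone functions, and the methods of [7, 16] handle arbitrary functions. None runs in polynomial time in general. Brown et al. [4] give efficient mechanisms for monotone statistics, with statistical accuracy guarantees. The lower bounds of [4, 16] count oracle calls. In Theorem 5, the mechanism knows the query and reads the entire database.

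For graphs, projection onto bounded degree is an alternative to Lipschitz extension. The method of [3] accepts any efficiently computable query, whereas we require small formulas. Aden-Ali et al. [1] recently developed node-stable graph projections, and leave hypergraphs open.

Evaluating a formula by intersections and convex hulls is the procedure of Fiorini, Huynh and Weltge [12], who build on Balas [2] and Hrubeš [13]. Our additions are its use for privacy through Lemma 3, the different treatment of the two kinds of literal, and the analysis by certificates. The hashing step in Theorem 5 follows an idea that Marx [17] used for monotone satisfiability problems.

## 8. Conclusion

Neither the $\phi$-sensitivity nor the restriction to positive queries is needed for efficient private aggregation. Linear programs of linear size give error within a double logarithm of $\widetilde{CS}_q/\epsilon$ for all Boolean expressions, while error close to $\widetilde{GS}_q$ is infeasible under rETH. Our construction needs annotations written as formulas. We do not know whether the same guarantee is possible for circuits, which arise from recursive queries.

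## Appendix A. Proofs

**Proof of Lemma 1.** If withdrawing $p$ changes the value of $k$, then $p$ belongs to every certificate of $k$. This gives $\widetilde{LS}_q\le\widetilde{CS}_q$.

Let $T=\{p:k\not\sim k_{|p\to\mathrm{False}}\}$. Substitution preserves $\sim$, so substituting one variable at a time gives $k\sim k_{|P\setminus T\to\mathrm{False}}$. Hence $k_{|T\to\mathrm{True}}$ is equivalent to a variable-free expression, and therefore to a constant. These certificates give $\widetilde{CS}_q\le\widetilde{US}_q$.

After any withdrawals, $p$ can change only tuples that depend on it logically. Also, $\sim$ implies logical equivalence. This gives the second chain.

Finally, let $k$ be positive and let $T$ be the set of variables on which it depends logically. Then $k_{|T\to\mathrm{True}}$ computes a constant function. The identity and annihilator laws reduce it either to a constant or to a positive expression without constants. The latter would be true on the all-ones input and false on the all-zeros input, which is impossible. So $T$ is a certificate. ∎

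**Proof of Lemma 2.** The convex cones between $\mathcal C_{\mathrm{False}}$ and $\mathcal C_{\mathrm{True}}$ form a bounded lattice under inclusion, with meet $\cap$ and join $+$. So each $\mathcal C_k$ is such a cone, and the lattice laws preserve it.

Raising $x$ adds an element of $\mathcal C_{\mathrm{False}}$. To lower $\lambda$, scale the pair down and then raise $x$. Independence of absent literals follows by induction. In the case of a sum, the coordinate can be changed freely in both summands. ∎

**Proof of Lemma 3.** We use induction on $k$. For $k=\ell$, both claims reduce to a pair with first coordinate zero. For $k=\bar\ell$, claim (i) is trivial and claim (ii) is the hypothesis $x_{\bar\ell}\ge\lambda$. For any other leaf, $k'=k$ and Lemma 2 applies. For a conjunction, apply the induction hypothesis to both children.

Let $k=k_1\vee k_2$. In (i), write $(\lambda,x)=(\lambda_1,x^1)+(\lambda_2,x^2)$ with summands in $\mathcal C_{k_1}$ and $\mathcal C_{k_2}$. Apply the induction hypothesis to each and add. The resulting first coordinate is

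$$\max(0,\lambda_1-x^1_\ell)+\max(0,\lambda_2-x^2_\ell)\ge\max(0,\lambda-x_\ell),$$

and we may lower it.

In (ii), take summands in $\mathcal C_{k'_1}$ and $\mathcal C_{k'_2}$. The literal $\bar\ell$ occurs in neither expression. We may therefore redistribute $x_{\bar\ell}\ge\lambda_1+\lambda_2$ so that $x^i_{\bar\ell}\ge\lambda_i$ for both $i$. Apply the induction hypothesis and add. ∎

**Proof of Lemma 4.** Call a nonnegative labeling $z$ of the nodes of $k$ a *flow* if it satisfies three conditions:

- it vanishes at False leaves;
- at an $\wedge$ node it equals the label of each child;
- at an $\vee$ node it equals the sum of the children's labels.

Define $M_\ell(v)$ to be $z(v)$ at leaves labeled $\ell$, and zero at other leaves. At an $\wedge$ node it is the maximum over the children, and at an $\vee$ node it is their sum.

Then $(\lambda,x)\in\mathcal C_k$ if and only if some flow has $z(\text{root})=\lambda$ and $M_\ell(\text{root})\le x_\ell$ for all $\ell$. This is clear for leaves. For $\wedge$, use that $x$ dominates two vectors exactly when it dominates their maximum. For $\vee$, use that $x$ splits into parts dominating two vectors exactly when it dominates their sum.

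If $\ell$ occurs $o\ge1$ times, exactly $o-1$ nodes have an occurrence below both children. At every other inner node, $M_\ell$ is zero or copies a child's value. So $o-1$ auxiliary variables suffice for $\ell$. Their defining equations can be relaxed to linear inequalities "$\ge$", because maximum and sum are monotone. Summing over $\ell$ gives size $O(l)$. ∎

**Proof of Theorem 1.** For $y\in[0,\infty)^P$, let

$$\Phi_k(y)=\max\Big\{\lambda-\sum_py_px_p:(\lambda,x)\in\mathcal C_k,\ \lambda\le1\Big\},$$

so that $\phi_k(f)=\Phi_k(1-f)$. The values lie in $[0,1]$. As a maximum of nondecreasing affine functions, $\phi_k$ is monotone and convex.

*Naturalness and correctness.* Suppose $y_p\ge1$. Apply Lemma 3(i) with $\ell=p$, and then set $x_p=0$. The objective does not decrease. Conversely, Lemma 3(ii) applies after raising the cost-free coordinate $x_{\neg p}$. Hence

$$\Phi_k(y)=\Phi_{k_{|p\to\mathrm{False}}}(y)\qquad\text{whenever }y_p\ge1.\tag{1}$$

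Since $k$ is positive, we may take $x_{\neg p}=0$. Lemma 3(i) with $\ell=\neg p$ then gives $\mathcal C_k\subseteq\mathcal C_{k_{|p\to\mathrm{True}}}$. By Lemma 3(ii), any pair in the larger cone lies in $\mathcal C_k$ once $x_p$ is reset to $\lambda$. If $y_p=0$, this reset is free, so the two values agree. This proves naturalness. Substituting all variables gives correctness.

*Sensitivity.* The same reset shows that some maximizer has $x_p\le\lambda\le1$. Hence $S_{k,p}\le1$. If $p$ does not occur, we can take $x_p=0$.

*Truncated linearity.* The right side of (1) does not depend on $y_p$, so $\Phi_k(\min(1,y))=\Phi_k(y)$. Let $\mu(y)=\inf\{\sum_py_px_p:(1,x)\in\mathcal C_k\}$, with $\inf\emptyset=\infty$. Since $\mathcal C_k$ is a cone, $\phi_k^*(y)=1-\Phi_k(y)=\min(1,\mu(y))$. The claim follows from $\mu(cy)=c\mu(y)$. ∎

**Proof of Theorem 2.** *Sensitivity.* Let $(P,R)$ and $(P\cup\{p\},R')$ be neighbors, with values $F$ and $F'$. By Lemma 2, $R(t)$ has the same cone as $R'(t)_{|p\to\mathrm{False}}$.

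Take an optimal solution for $R'$. Replace $\lambda_t$ by $\max(0,\lambda_t-x^t_p)$, and discard the variables belonging to $p$. By Lemma 3(i), the result is feasible for $R$. The objective falls by at most $\sum_tq(t)x_p^t\le\Delta$. Thus $F\ge F'-\Delta$.

Now take an optimal solution for $R$. Extend it by $w_p=1$, $x^t_{\neg p}=1$ and $x^t_p=0$. By Lemma 3(ii), the result is feasible for $R'$. Thus $F'\ge F-\Delta$.

*Exactness.* Fix random certificates with $\sum_tq(t)\Pr[p\in T_t]\le\Delta$ for all $p$. Call a tuple true or false according to its value when everyone is present.

Let $T$ be a certificate of a true tuple $t$. Let $\mathbf 1_T$ be 1 on the positive literals of $T$ and 0 elsewhere. The pair $(1,\mathbf 1_T)$ lies in the cone of $R(t)_{|T\to\mathrm{True}}\sim\mathrm{True}$. Undoing the substitutions one at a time with Lemma 3(ii) shows that it lies in $\mathcal C_{R(t)}$. By convexity, so does $(1,\mathbb E\,\mathbf 1_{T_t})$.

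Use these pairs for the true tuples, zero for the false tuples, and $w=0$. This solution is feasible, so $F_\Delta\ge q(R)$.

Conversely, take any feasible solution, and let $T$ be a certificate of a false tuple $t$. Apply Lemma 3(i) with $\ell=\neg p$ for each $p\in T$ in turn. The final cone is $\mathcal C_{\mathrm{False}}$, so

$$\lambda_t\le\sum_{p\in T}x^t_{\neg p}\le\sum_{p\in T}w_p.$$

Averaging over $T_t$ and summing gives

$$\sum_{t\text{ false}}q(t)\lambda_t\le\sum_pw_p\sum_tq(t)\Pr[p\in T_t]\le\Delta\sum_pw_p.$$

The true tuples contribute at most $q(R)$. Hence the objective is at most $q(R)$. ∎

**Proof of Theorem 3.** *Privacy.* By Theorem 2, each term in $s_j$ has global sensitivity at most $(2^i+2^j)/2^{i+1}\le1$. So does the supremum. Each of the two steps is therefore $\epsilon/2$-differentially private.

*Accuracy.* Let $j^*=\lceil\log_2C\rceil$. Then $F_{2^i}=q(R)$ for all $i\ge j^*$, and $s_{j^*}=0$. Put $a=\ln(4/\beta)$ and $A=\ln(4(j^*+1)/\beta)$. Each of the following events fails with probability at most $\beta/4$:

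- $|Y|\le4a/\epsilon$;
- $Y_{j^*}\le8a/\epsilon$;
- $Y_i\ge-8A/\epsilon$ for all $i\le j^*$;
- the final noise has magnitude at most $2^{j+1}a/\epsilon$.

Assume that all four hold. The test succeeds at $j^*$, so the selected index satisfies $j\le j^*$. Also $s_j\le\theta+Y-Y_j\le24A/\epsilon$. By the definition of $s_j$,

$$|F_{2^j}-q(R)|\le2^{j^*+1}s_j.$$

The total error is at most $25\cdot2^{j^*+1}A/\epsilon\le100\,CA/\epsilon$, and $j^*+1\le2+\log_2C$.

*Cost.* Let $J=\lceil\log_2\max\{1,W\}\rceil$. Since $\widetilde{CS}_q\le W$, we have $F_{2^i}=q(R)$ for $i\ge J$. Thus $F_{2^0},\dots,F_{2^J}$ determine all the scores, and $s_j=0$ for $j\ge J$.

Given $Y$, each test with $j\ge J$ succeeds with probability at least $\frac12e^{-\epsilon|Y|/8}$. The expected number of such tests is at most $2\,\mathbb E\,e^{\epsilon|Y|/8}=4$. ∎

**Proof of Theorem 4.** (a) Neighboring databases give neighboring input relations. Every operator builds its annotations from $\wedge$, $\vee$, $\neg$ and constants. These operations respect $\sim$ and commute with substitution. The order of the disjuncts in a projection, and the omission of disjuncts equivalent to False, do not matter under $\sim$.

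By induction, the output relations are neighbors. Each operator increases the total length at most polynomially, and the number of operators is fixed. Apply Theorem 3.

(b) A group key $g$ has $N^{O(1)}$ possible members $u$. Iterated addition, multiplication, comparison, minimum and maximum have efficiently constructible circuits of logarithmic depth. So the HAVING condition has a public formula $\Psi_g$ of size $\mathrm{poly}(N)$ in the indicators of these members. Annotate $g$ with

$$\Big(\bigvee_uR(u)\Big)\wedge\Psi_g\big((R(u))_u\big).$$

The argument of (a) applies unchanged.

(c) Let $D_{v,u}$ be the disjunction, over walks from $v$ to $u$ of length at most $\rho$, of the conjunction of the nodes on the walk. It has polynomial length. In the formula for the $i$-th digit of $h_v$, substitute $D_{v,u}$ for the indicator of node $u$. For the indicator of the pair $uu'$, substitute $D_{v,u}\wedge D_{v,u'}$ if the edge exists, and False otherwise.

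Conjoin the result with $v$, and use it to annotate a tuple $(v,i)$ of weight $2^{-i}$. Setting $p$ to False removes exactly the walks through $p$ and the tuples $(p,i)$. Hence neighboring graphs give neighboring relations.

A node $p$ occurs in the tuples of $v$ only if their distance is at most $\rho$. There are at most $B$ such nodes $v$, and each carries total weight less than one. So $\widetilde{CS}_q\le B$, and Theorems 2 and 3 apply. ∎

**Proof of Theorem 5.** Let $\delta$ be the hardness constant for 3-SAT with at most one solution. Choose an integer $d>8c/\delta$, and set $\epsilon=1/d$ and $\gamma=1/(32d)$.

Let $\psi$ be such a formula on $N$ variables. After padding with variables fixed by unit clauses, we have $N=db$ and $b=dr$ for integers $b,r$. We assume $N$ is large. Split the variables into $d$ blocks of $b$ variables each. Create a participant $(i,v)$ for each block $i$ and each assignment $v\in\{0,1\}^b$ to it.

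Let $\mathcal H$ be the family of maps $\{0,1\}^b\to\{0,1\}^r$ given by polynomials of degree at most three over $\mathbb F_{2^b}$, truncated to $r$ bits. Indexed by the polynomials, it has $m=2^{4b}$ members and is 4-wise independent. There will be one candidate output for each $h\in\mathcal H$.

For $h\in\mathcal H$ and $u=(u_1,\dots,u_d)\in(\{0,1\}^r)^d$, call the $d$ sets $\{(i,v):h(v)=u_i\}$ the *buckets* of $(h,u)$. Define three formulas in conjunctive normal form.

- $g_h$ has a clause $(i,v)\vee(i,v')$ for all $i$ and all $v\ne v'$ with $h(v)=h(v')$. It says that no two absent participants of one block collide.
- $\sigma_{h,u}$ has a clause for each clause of $\psi$. That clause is the disjunction of $\neg(i,v)$ over the participants in the buckets whose partial assignment satisfies the clause of $\psi$.
- $\omega_{h,u}$ says that each bucket has exactly one absent participant. It uses one clause per bucket and one clause per pair within a bucket.

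If $\sigma_{h,u}$ holds and each bucket has at most one absent participant, then those participants form a consistent partial assignment satisfying $\psi$. Set

$$k_h=g_h\wedge\bigwedge_u\neg\sigma_{h,u}\quad\text{in case (a)},\qquad k_h=\bigwedge_u(\neg\sigma_{h,u}\vee\neg\omega_{h,u})\quad\text{in case (b)}.$$

Both are conjunctions of DNFs, and the first is positive. There are $2^b$ choices of $u$, so the database $D$ encoding these expressions has $n\le2^{7b}\mathrm{poly}(N)\le2^{8b}$ rows. It can be built in time $O(2^{8b})$.

Below, "sensitivity" means $\widetilde{GS}_q$ in case (a) and $\widetilde{US}^*_q$ in case (b). Let $\Lambda=2m\,2^{-r/3}$. Each $o_h$ affects only one output, so we need only consider the participants $(i,v)$.

*Claim 1. If $\psi$ is unsatisfiable, then $D$ has answer $m$ and sensitivity at most $\Lambda$.*

In case (b), every $k_h$ is a tautology, and the claim follows.

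In case (a), $k_h$ is logically equivalent to $g_h$, so the answer is $m$. Suppose that $s$ participants of block $i$ are already absent, and one more withdraws. The value of $g_h$ can change only if those $s$ do not collide with each other and the new one collides with one of them.

The second event holds for at most a fraction $s2^{-r}$ of $\mathcal H$. This settles the case $s\le2\cdot2^{2r/3}$.

For larger $s$, let $Z$ count the colliding pairs among the $s$ participants. The collision indicators are pairwise independent, so $\mathrm{Var}\,Z\le\mathbb EZ=\binom s22^{-r}$. Chebyshev's inequality gives

$$\Pr[Z=0]\le\frac1{\mathbb EZ}\le\frac{4\cdot2^r}{s^2}\le2^{-r/3}.$$

This proves Claim 1.

*Claim 2. Suppose $\psi$ has the unique solution $(a_1,\dots,a_d)$. Let $D'$ arise from $D$ by withdrawing the $d$ participants $(i,a_i)$. Then $D'$ has answer $0$ and sensitivity at most $\Lambda$.*

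For $u=(h(a_1),\dots,h(a_d))$, the formula $\sigma_{h,u}$ is identically true after these withdrawals. In case (a), every $k_h$ is therefore identically false.

In case (b), uniqueness implies that $\sigma_{h,u}\wedge\omega_{h,u}$ can hold only for this $u$. So $k_h$ becomes logically equivalent to

$$\bigvee\{\neg(i,v):v\ne a_i,\ h(v)=h(a_i)\}.$$

This is false when all remaining participants are present. Each participant occurs in it for exactly $m2^{-r}$ values of $h$. This proves Claim 2.

*The decision algorithm.* Run the mechanism on $D$, and report "unsatisfiable" if its output exceeds $m/2$. On the databases in the two claims, the error bound is at most

$$n^\gamma\Lambda\le2^{r/4}\Lambda=2m\,2^{-r/12}<m/2.$$

If $\psi$ is unsatisfiable, the report is correct with probability at least $0.9$. If $\psi$ is satisfiable, the output on $D'$ exceeds $m/2$ with probability at most $0.1$. By privacy along the $d$ withdrawals, the output on $D$ does so with probability at most $0.1\,e^{d\epsilon}<0.28$.

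Stopping the mechanism after 100 times its expected time bound adds at most $0.01$ to the failure probability. We have decided $\psi$ with error below $1/3$ in time $O(2^{8cb})=O(2^{8cN/d})$. This contradicts the choice of $d$. ∎
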